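\documentclass{autart}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sob}{\mathcal{H}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\begin{frontmatter}
\title{One Sensor Determines a Closed Manifold and a Generic Current on It under Seasonally Modulated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Topology learning has been used to infer ocean currents from temperature records, although existing guarantees do not cover a medium that is latent everywhere between the sensors. We prove an identifiability theorem for such a medium with a single sensor. A tracer diffuses, decays and is carried by a steady incompressible current on an unknown closed connected manifold of dimension two or three. The forcing is spatially white, with an unknown amplitude field. Its seasonal profile and temporal color are unknown but common to all points, and the profile contains an infinite arithmetic progression of harmonics. Arbitrary stationary noise may be added. Under an explicit stirring condition, the covariance recorded at one non-stagnant point determines the manifold, its metric, the current, the damping, the forcing amplitude and the sensor position, among all observable models of this form. For every metric and amplitude field, the hypotheses on the medium hold for generic currents and dampings and almost every sensor position. The proof rests on a rigidity theorem, valid in every dimension at least two: an advection--diffusion operator on a closed connected manifold that satisfies the stirring condition is determined, up to isometry, by its unitary equivalence class. Uniqueness can fail without seasons and without a current. No stability or finite-sample bound is claimed.
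\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

Large physical systems can seldom be probed, and their structure has to be inferred from the fluctuations they show by themselves. The ocean is a leading example. Weather forces its temperature everywhere, with an intensity that follows the seasons. Currents carry the resulting anomalies from one region to another, and long records exist at few locations. It is natural to ask how much of the circulation such records determine.

For finite networks of linear systems, passive learning is well developed. Wiener filtering recovers the moral graph \cite{MS}, and a phase test removes the spurious edges for many physical models \cite{TDD}. Doddi, Deka and Salapaka \cite{DDS} carried this approach over to cyclostationary inputs and complex-valued links. Following \cite{TDCS}, they allow latent nodes in a bidirected tree, provided these are at least four hops from each other and three hops from every leaf. They leave loopy networks with latent nodes open. For stationary inputs, some loopy networks are covered by a sparse plus low-rank decomposition \cite{VDS}. The main application in \cite{DDS}, the reconstruction of Atlantic currents from temperatures at distant points, lies outside all these guarantees. There the network is a continuum, and all but finitely many of its nodes are latent.

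For continuous media, the known uniqueness theorems observe an open set or a hypersurface. Boundary control recovers a manifold from active measurements \cite{BK}, and it handles non-self-adjoint operators under a geometric control condition \cite{KL}. Passive results include noise correlations of waves on an open set \cite{HLOS}, one heat solution on an open set with geometric control \cite{FK}, and covariances on two hypersurfaces \cite{MH}. A passive measurement at one point suffices for certain problems in one dimension \cite{F}. In higher dimensions, one point runs into the obstructions of spectral geometry. The spectrum does not determine a manifold \cite{Sun}, and there are isospectral non-self-adjoint examples \cite{AEK}. Two different drums can even sound the same when each is struck at a chosen point \cite{BCDS}. The positive result in \cite{WWX} uses pointwise spectral data at all points.

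\textbf{Contribution:} We show that seasons and a current together overcome these obstructions. Consider advection and diffusion on an unknown closed connected manifold of dimension two or three. The forcing is spatially white, and its unknown color and seasonal profile are shared by all points. If the profile has enough harmonics and the flow satisfies a stirring condition, then \emph{the covariance of one scalar time series determines the entire medium} among observable models (Theorem~\ref{thm:main}). This includes the topology of the manifold, the diffusion metric and the current at every point. The metric and the forcing amplitude are arbitrary. Only the current, the damping and the sensor position need to be generic (Theorem~\ref{thm:generic}). We know of no earlier theorem that recovers an unknown manifold of dimension at least two, together with a drift, from second-order statistics at one point.

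The proof has two parts. First, the cyclic spectra determine the generator up to \emph{unitary} equivalence (Theorem~\ref{thm:unitary}). Second, the unitary equivalence class of a stirring generator determines the geometry (Theorem~\ref{thm:rigid}). For a self-adjoint generator this class is just the spectrum. With a current, it also records how diffusion and advection fail to commute.

Several ideas are borrowed. Periodic modulation is a known tool for blind identification in stationary noise \cite{GS}. Recovering an operator from a Gram kernel known up to rescaling goes back to \cite{CD}. Completing the spectrum by a further unitary invariant is the theme of \cite{Con}, and canonical transformations attached to intertwining operators appear in \cite{Zel}. The genericity arguments are in the spirit of \cite{Uhl}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:unitary} and~\ref{sec:rigid} prove the two parts. Section~\ref{sec:results} contains the main theorem and two counterexamples, and Section~\ref{sec:concl} concludes.

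{\bf Notation:} Manifolds are connected and closed (compact without boundary). Coefficients are smooth and real.\\
$\Delta,\nabla,\dv$: Laplacian, gradient or covariant derivative, and divergence of a metric $g$\\
$\Sob^k$: Sobolev space of order $k$; $L^*$: adjoint in $L^2(M,\vol_g)$\\
$S^*M$: unit covectors, with the Liouville measure\\
$\Lie_Y$: Lie derivative along $Y$; $S\cdot G$: full contraction of two tensors\\
A prime marks an object that belongs to a second model.

\section{Advection--diffusion system with cyclostationary inputs}\label{sec:model}

A \emph{medium} is a tuple $(M,g,X,c,\sigma,o)$. Here $(M,g)$ is a Riemannian manifold of dimension $d\in\{2,3\}$, and the current $X$ is a vector field with $\dv X=0$. The functions $c>0$ and $\sigma>0$ are the damping and the forcing amplitude, and $o\in M$ is the sensor. The tracer $\theta$ and the record $y$ satisfy
\begin{align}\label{eq:model}
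\partial_t\theta=\Delta\theta-X\theta-c\,\theta+\sigma\,\bigl[h*(\sqrt a\,w)\bigr],\qquad y(t)=\theta(t,o)+n(t).
\end{align}
The \emph{inputs} are as follows.
\begin{itemize}
\item $w$ is Gaussian white noise on $\R\times M$.
\item The seasonal profile $a(t)\ge0$ is bounded and $T$-periodic, with Fourier series $\sum_m a_me^{im\Omega t}$, where $\Omega=2\pi/T$.
\item $h$ is a real, possibly two-sided, filter in time with bounded measurable frequency response $\hat h$. It accounts for the color of the forcing and for any sensor dynamics.
\item $n$ is any zero-mean wide-sense stationary process uncorrelated with $w$. It may contain sensor noise and the response to additional stationary forcing with arbitrary spatial correlation.
\end{itemize}
We normalize $\sigma(o)=1$, since a constant factor can be moved into $h$. Only $T$ is known. Discretizing $M$ turns (\ref{eq:model}) into a loopy network of the kind studied in \cite{DDS}, with one observed node. Unlike \cite{DDS}, we require the seasonal inputs of all nodes to share $a$ and $h$.

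The \emph{generator} of the medium is $L=\sigma^{-1}(-\Delta+X+c)\sigma$, with domain $\Sob^2$. It governs $\theta/\sigma$. Its symmetric and skew parts are
\begin{align}\label{eq:HA}
L=H+A,\qquad H=-\Delta+V,\qquad A=Y+\tfrac12\dv Y,
\end{align}
where
\[
Y=X-2\nabla\log\sigma,\qquad V=c+\sigma^{-1}(X\sigma-\Delta\sigma)-\tfrac12\dv Y .
\]
We call $Y$ the \emph{drift}, and we call its zeros \emph{stagnant} points. For white stationary forcing, the inverse spectral density of $\theta/\sigma$ is $\omega^2+L^*L-2i\omega A$. Thus $A$ is the part of the dynamics seen by the phase tests of \cite{TDD,DDS}.

The spectrum of $L$ is discrete and lies in $\Re\lambda\ge\min c>0$. Since $d\le3$, evaluation at $o$ is continuous on $\Sob^2$. For $-s$ outside the spectrum we may therefore define $G_s\in L^2(M)$ and the \emph{Gram kernel} $\Gamma$ by
\[
\int_M G_sf=\bigl((s+L)^{-1}f\bigr)(o),\qquad \Gamma(s,t)=\int_MG_sG_t .
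\]
Both are holomorphic in their arguments. Also $G_s\ne0$ and $\overline{G_s}=G_{\bar s}$.

\begin{lem}\label{lem:res}
For large $R$, the norm $\|G_s\|$ is bounded on $\{|s|\ge R,\ |\arg s|\le3\pi/4\}$. For fixed real $\alpha,\beta$,
\begin{align}\label{eq:highfreq}
\Gamma\bigl(i(\omega+\alpha),-i(\omega+\beta)\bigr)\big/\|G_{i\omega}\|^2\longrightarrow1\qquad(\omega\to\infty).
\end{align}
\end{lem}

\begin{pf}
In this region $\|(s+H)^{-1}\|=O(|s|^{-1})$ and $\|A(s+H)^{-1}\|=O(|s|^{-1/2})$. A Neumann series gives $\|(s+L^*)^{-1}\|=O(|s|^{-1})$. The resolvent identity reads
\[
G_s=G_t+(t-s)(s+L^*)^{-1}G_t .
\]
Fixing $t$ gives the first claim. Taking $t=i\omega$ gives $\|G_{i(\omega+\alpha)}-G_{i\omega}\|=O(\omega^{-1})\|G_{i\omega}\|$, which implies (\ref{eq:highfreq}).
\end{pf}

The record is understood as a generalized process. For a Schwartz function $\varphi$, put $\check\varphi(\omega)=\int\varphi(t)e^{i\omega t}dt$ and
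\[
F_\varphi(\tau)=\frac1{2\pi}\int\hat h(\omega)\check\varphi(\omega)G_{i\omega}e^{-i\omega\tau}d\omega .
\]
By Lemma~\ref{lem:res}, $F_\varphi\in L^2(\R\times M)$. The cyclostationary solution of (\ref{eq:model}) is $y(\varphi)=\iint\sqrt a\,F_\varphi\,dw+n(\varphi)$. Its \emph{covariance} is the form $\mathbb{E}[y(\varphi)\overline{y(\psi)}]$.

\begin{lem}\label{lem:cyc}
For every $m\ne0$, the covariance determines almost everywhere the cyclic spectrum
\begin{align}\label{eq:cyc}
\Phi_m(\omega)=a_m\,\hat h(\omega+m\Omega)\,\overline{\hat h(\omega)}\;\Gamma\bigl(i(\omega+m\Omega),-i\omega\bigr).
\end{align}
\end{lem}

\begin{pf}
Let $\check\psi$ be supported in an interval $J$ of length less than $\Omega$, and let $\check\varphi$ be supported in $J+m\Omega$. The supports are disjoint, so $n$ contributes nothing. The covariance is then $\int a(\tau)\langle F_\varphi(\tau),F_\psi(\tau)\rangle d\tau$. By Plancherel's theorem only the harmonic $m$ of $a$ survives, and the integral equals
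\[
\frac1{2\pi}\int\Phi_m(\omega)\,\check\varphi(\omega+m\Omega)\,\overline{\check\psi(\omega)}\,d\omega .
\]
These integrals determine $\Phi_m$.
\end{pf}

\section{Learning the generator from one observed node}\label{sec:unitary}

{\it Given the covariance of $y$, determine $L$ as an operator on an abstract Hilbert space.} We need one assumption on the inputs and one on the sensor.

\begin{assum}[Seasonality]\label{ass:season}
The response $\hat h$ is nonzero almost everywhere, and there are integers $m_0,q\ge1$ such that $a_{m_0+qj}\ne0$ for all $j\ge0$.
\end{assum}

Admissible profiles include $e^{\cos\Omega t}$ and a square wave with two seasons of equal length. Trigonometric polynomials are excluded.

\begin{assum}[Observability]\label{ass:obs}
No eigenfunction of $L$ vanishes at $o$.
\end{assum}

This is the Hautus test. It plays the role that minimality plays in realization theory.

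\begin{lem}\label{lem:dense}
Under Assumption~\ref{ass:obs}, for every nonempty open interval $I\subset(0,\infty)$ the functions $G_s$, $s\in I$, span a dense subspace of $L^2(M)$.
\end{lem}

\begin{pf}
Suppose $((s+L)^{-1}f)(o)=0$ for $s\in I$. Then this holds on the whole resolvent set. Let $\Pi_\lambda$ be the Riesz projection of an eigenvalue $\lambda$. The Laurent coefficients at $s=-\lambda$ show that $(L-\lambda)^j\Pi_\lambda f$ vanishes at $o$ for all $j\ge0$. If $\Pi_\lambda f\ne0$, the last nonzero function in this sequence is an eigenfunction vanishing at $o$, which is excluded. Hence $f$ is orthogonal to all generalized eigenfunctions of $L^*$.

By Keldysh's theorem \cite[Ch.~V, \S10]{GK}, a relatively compact perturbation of a self-adjoint operator with Schatten class resolvent has a complete system of generalized eigenvectors. This applies to $L^*=H-A$, so $f=0$.
\end{pf}

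\subsection{Removing the unknown color and seasonal profile}

\begin{lem}\label{lem:gram}
Suppose two models have the same covariance and the first satisfies Assumption~\ref{ass:season}. Then there are an open interval $I\subset(0,\infty)$ and a function $\mu>0$ on $I$ such that
\begin{align}\label{eq:gram}
\Gamma'(s,t)=\mu(s)\mu(t)\Gamma(s,t),\qquad s,t\in I .
\end{align}
\end{lem}

\begin{pf}
For $j,l\ge0$, put $s_j=i(\omega+(m_0+qj)\Omega)$ and $t_l=i(ql\Omega-\omega)$. By (\ref{eq:cyc}),
\begin{align}\label{eq:array}
\Phi_{m_0+q(j+l)}(\omega-ql\Omega)=a_{m_0+q(j+l)}\;\hat h(\omega+(m_0+qj)\Omega)\;\overline{\hat h(\omega-ql\Omega)}\;\Gamma(s_j,t_l).
\end{align}
The last factor is real-analytic in $\omega$, and by (\ref{eq:highfreq}) it is not identically zero. So for $\omega$ outside a null set, all entries of the array (\ref{eq:array}) are nonzero and equal their primed counterparts. In particular, every primed factor is nonzero.

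Fix indices $j,\tilde\jmath,l,\tilde l$. The cross-ratio of an array $z$ is $z_{jl}z_{\tilde\jmath\tilde l}/(z_{j\tilde l}z_{\tilde\jmath l})$. In the cross-ratio of (\ref{eq:array}), the factors $\hat h$ cancel and the factors $a_m$ give a constant. Hence the cross-ratios of $\Gamma(s_j,t_l)$ and of $\Gamma'(s_j,t_l)$ differ by a factor independent of $\omega$. Both tend to $1$ by (\ref{eq:highfreq}), so they are equal.

Now fix one $\omega$ outside the null set. The function
\[
Q(s,\tilde s,t,\tilde t)=\Gamma(s,t)\Gamma(\tilde s,\tilde t)\Gamma'(s,\tilde t)\Gamma'(\tilde s,t)-\Gamma'(s,t)\Gamma'(\tilde s,\tilde t)\Gamma(s,\tilde t)\Gamma(\tilde s,t)
\]
vanishes whenever $s,\tilde s\in\{s_j\}$ and $t,\tilde t\in\{t_l\}$. By Lemma~\ref{lem:res}, it is bounded and holomorphic when each variable lies in the tilted half-plane $\mathbb{P}=\{\Re(e^{-i\pi/4}s)>R\}$, with $R$ large. All but finitely many $s_j$ lie in $\mathbb{P}$, and the points $z_j=e^{-i\pi/4}s_j-R$ satisfy
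\[
\sum_j\frac{\Re z_j}{1+|z_j|^2}=\infty .
\]
The same is true of the $t_l$. By the Blaschke condition, a bounded holomorphic function on a half-plane with such zeros vanishes identically. Applying this to one variable at a time gives $Q=0$ on $\mathbb{P}^4$.

Take a real $s_*\in\mathbb{P}$. Since $\Gamma(s_*,s_*)=\|G_{s_*}\|^2>0$, and likewise for $\Gamma'$, both $\Gamma(s,s_*)$ and $\Gamma'(s,s_*)$ are positive on an interval $I\ni s_*$. The identity $Q(s,s_*,t,s_*)=0$ is (\ref{eq:gram}) with
\[
\mu(s)=\frac{\Gamma'(s,s_*)}{\Gamma(s,s_*)}\Bigl(\frac{\Gamma(s_*,s_*)}{\Gamma'(s_*,s_*)}\Bigr)^{1/2}.
\]
\end{pf}

\subsection{From the Gram kernel to a unitary equivalence}

The factor $\mu$ could in principle hide a feedback loop closed through the sensor. The next proof excludes this, using the fact that a point has zero capacity when $d\ge2$.

\begin{thm}\label{thm:unitary}
Suppose two models (\ref{eq:model}) have the same covariance, the first satisfies Assumption~\ref{ass:season}, and both satisfy Assumption~\ref{ass:obs}. Then there are a unitary $W:L^2(M)\to L^2(M')$ and a constant $\kappa\ne0$ such that
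\[
WLW^{-1}=L',\qquad (Wu)(o')=\kappa\,u(o)\quad(u\in\Sob^2).
\]
\end{thm}

\begin{pf}
By Lemmas~\ref{lem:dense} and~\ref{lem:gram}, the assignment $\mu(s)G_s\mapsto G'_s$, $s\in I$, extends to a unitary $W$. It satisfies $\int G'_s\,Wf=\mu(s)\int G_sf$.

Let $N=\{u\in\Sob^2:u(o)=0\}$. For $u\in N$ we have $\int G_s(su+Lu)=u(o)=0$. Therefore
\begin{align}\label{eq:int1}
\int G'_s\,(sWu+WLu)=0,\qquad s\in I .
\end{align}
Fix $s_*\in I$ and put $z=(s_*+L')^{-1}(s_*Wu+WLu)$. Equation (\ref{eq:int1}) at $s_*$ says that $z(o')=0$. Consequently
\[
0=\int G'_s\,(s+L')z=\int G'_s\bigl((s-s_*)z+s_*Wu+WLu\bigr).
\]
Subtracting this from (\ref{eq:int1}) gives $(s-s_*)\int G'_s(Wu-z)=0$ on $I$. By Lemma~\ref{lem:dense}, $Wu=z$. Thus $Wu\in N'$ and $L'Wu=WLu$. The same argument for $W^{-1}$ shows that $WN=N'$.

Let $\mathfrak q$ be the sesquilinear form of $L$ on $\Sob^1$. We have shown that $\mathfrak q'(Wu,Wv)=\mathfrak q(u,v)$ for $u,v\in N$. For large $C$, the quantity $\Re\,\mathfrak q(u,u)+C\|u\|^2$ is equivalent to $\|u\|_{\Sob^1}^2$, and likewise on $M'$. So $W:N\to N'$ is an isomorphism for the $\Sob^1$ norms.

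In dimension at least two, evaluation at a point is not continuous in the $\Sob^1$ norm. Its kernels $N$ and $N'$ are therefore dense in $\Sob^1(M)$ and $\Sob^1(M')$. Hence $W$ maps $\Sob^1(M)$ onto $\Sob^1(M')$ and carries $\mathfrak q$ to $\mathfrak q'$. The associated operators satisfy $WLW^{-1}=L'$. Finally, the functionals $u\mapsto u(o)$ and $u\mapsto(Wu)(o')$ on $\Sob^2$ have the same kernel, so they are proportional.
\end{pf}

\section{Topology learning from the generator}\label{sec:rigid}

{\it Given the unitary equivalence class of $L$, determine $M$, $g$, $Y$ and $V$.} In this section, $L$ is any operator of the form (\ref{eq:HA}) on a closed manifold of any dimension $d\ge2$.

Let $g_0=g^{-1}$ and $g_k=\Lie_Y^kg_0$. These tensors are the time derivatives, at time zero, of the inverse Cauchy--Green tensor of the flow of $Y$. The sequence $(g_k(x))_{k\ge0}$ thus describes how a parcel starting at $x$ is deformed. Call a symmetric covariant $2$-tensor \emph{scalar} if it is a multiple of $g$. A tensor of rank one is never scalar, and a scalar tensor $S$ with $S\cdot g_0=0$ is zero.

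\begin{assum}[Stirring]\label{ass:stir}
The drift $Y$ has finitely many zeros, and the following hold at every $x$ in $M_0=\{Y\ne0\}$.
\begin{enumerate}
\item[(i)] Let $x_1=x,x_2,\dots,x_r$ be distinct points of $M$, with $1\le r\le4$, and let $S_i\in\mathrm{Sym}^2T^*_{x_i}M$. If $\sum_iS_i\cdot g_k(x_i)=0$ for all $k\ge0$, then $S_1$ is scalar.
\item[(ii)] Let $S\in\mathrm{Sym}^2T^*_xM$ and $R\in T_xM\otimes\mathrm{Sym}^2T^*_xM$. If $S\cdot g_k(x)+R\cdot\nabla g_k(x)=0$ for all $k\ge0$, then $R\in T_xM\otimes g$.
\end{enumerate}
\end{assum}

Part (i) forbids linear relations among the shear histories of up to four parcels, and part (ii) is its infinitesimal version. Scalar tensors are exempt because incompressibility constrains traces. Appendix~\ref{app:generic} shows that the assumption is generic.

\begin{thm}\label{thm:rigid}
Let $L$ and $L'$ be operators of the form (\ref{eq:HA}) on closed connected manifolds $M$ and $M'$. Suppose $\dim M\ge2$ and $(g,Y)$ satisfies Assumption~\ref{ass:stir}. If $L$ and $L'$ are unitarily equivalent, then there is an isometry $\Psi:M'\to M$ with $\Psi_*Y'=Y$ and $V'=V\circ\Psi$.
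\end{thm}

No stirring condition is placed on $L'$. The proof occupies the rest of this section.

\subsection{Invariants of the pair $(H,A)$}

Let $WLW^{-1}=L'$. Taking adjoints shows that $W$ intertwines $H$ with $H'$ and $A$ with $A'$. It maps $C^\infty(M)=\bigcap_j\mathrm{Dom}(H^j)$ onto $C^\infty(M')$. If $D$ is a noncommutative polynomial in $H,A$, and $D'$ is the same polynomial in $H',A'$, then
\begin{align}\label{eq:trace}
\Tr(De^{-tH})=\Tr(D'e^{-tH'}),\qquad t>0 .
\end{align}

Write $\sym_mD$ for the symbol of order $m$ of $D$, with the convention $\partial\mapsto i\xi$. Put $D_0=H$ and $D_{k+1}=[A,D_k]$. The operators $-iA$, $D_k$ and $i[D_j,D_k]$ have orders at most $1$, $2$ and $3$. Their symbols of those orders are
\begin{align}\label{eq:symbols}
\ell(x,\xi)=\xi(Y),\qquad p_k(x,\xi)=g_k(\xi,\xi),\qquad\{p_j,p_k\},
\end{align}
where $\{\cdot,\cdot\}$ is the Poisson bracket. The following standard asymptotics are derived in Appendix~\ref{app:heat}.

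\begin{lem}\label{lem:heat}
Let $D$ be a differential operator of order at most $m$, let $v\in C^\infty(M)$, and put $I_D(x)=(2\pi)^{-d}\int_{T_x^*M}(\sym_mD)\,e^{-p_0}d\xi$. As $t\to0$, the integral kernels satisfy, uniformly in $x$,
\begin{align}
t^{(m+d)/2}\,(De^{-tH})(x,x)&\to I_D(x),\label{eq:heat1}\\
t^{(m+d)/2-1}\,\bigl(De^{-t(H+v)}-De^{-tH}\bigr)(x,x)&\to-v(x)I_D(x).\label{eq:heat2}
\end{align}
\end{lem}

Call nonzero covectors $\rho\in T^*M$ and $\rho'\in T^*M'$ \emph{partners} if every function in (\ref{eq:symbols}) takes the same value at $\rho$ as its primed version takes at $\rho'$.

\begin{lem}\label{lem:partner}
The manifolds $M$ and $M'$ have the same dimension and volume, and every nonzero covector of either manifold has a partner.
\end{lem}

\begin{pf}
The first claim follows from (\ref{eq:trace}) and (\ref{eq:heat1}) with $D=1$. Let $f$ be a monomial in the functions (\ref{eq:symbols}), of degree $m$ in $\xi$. It is the symbol of the corresponding product of operators, and
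\begin{align}\label{eq:polar}
\int_{T^*M}fe^{-p_0}=\gamma_m\int_{S^*M}f,\qquad\gamma_m=\int_0^\infty\tau^{m+d-1}e^{-\tau^2}d\tau .
\end{align}
Hence $\int_{S^*M}f=\int_{S^*M'}f'$.

The functions (\ref{eq:symbols}) map $S^*M$ and $S^*M'$ continuously onto compact subsets of $\R^{\mathbb N}$. The two image measures have the same moments, so they coincide by the Stone--Weierstrass theorem. Their supports are the two images, which are therefore equal. Homogeneity extends the conclusion to all nonzero covectors.
\end{pf}

Using the Levi-Civita connection, write a tangent vector to $T^*M$ at $(x,\xi)$ as $(b,\zeta)\in T_xM\times T_x^*M$. Then
\begin{align}\label{eq:dp}
dp_k(b,\zeta)=(\nabla_bg_k)(\xi,\xi)+2g_k(\xi,\zeta).
\end{align}

\begin{lem}\label{lem:embed}
Let $x\in M_0$ and $0\ne\xi\in T_x^*M$.
\begin{enumerate}
\item[(a)] If $p_k(\tilde x,\tilde\xi)=p_k(x,\xi)$ for all $k$, then $(\tilde x,\tilde\xi)=(x,\pm\xi)$.
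\item[(b)] No nonzero tangent vector at $(x,\xi)$ is annihilated by all the $dp_k$.
\end{enumerate}
\end{lem}

\begin{pf}
(a) If $\tilde x\ne x$, Assumption~\ref{ass:stir}(i) makes $\xi\otimes\xi$ scalar, which is impossible. So $\tilde x=x$. Then $\xi\otimes\xi-\tilde\xi\otimes\tilde\xi$ is scalar, and the equation for $k=0$ makes it zero.

(b) Suppose (\ref{eq:dp}) vanishes for all $k$. By (ii), $b\otimes\xi\otimes\xi\in T_xM\otimes g$, so $b=0$. By (i) and the equation for $k=0$, we get $\xi\otimes\zeta+\zeta\otimes\xi=0$. Hence $\zeta=0$.
\end{pf}

\subsection{Reconstructing $(M,g,Y)$}

Let $U=\{\ell\ne0\}\subset T^*M$ and $U'=\{\ell'\ne0\}\subset T^*M'$. These sets project onto $M_0$ and $M_0'=\{Y'\ne0\}$. By Lemmas~\ref{lem:partner} and~\ref{lem:embed}(a), each $\rho'\in U'$ has exactly one partner $\chi(\rho')$, since $\ell$ fixes the sign. The map $\chi:U'\to U$ is onto and commutes with positive dilations of covectors.

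\begin{lem}\label{lem:sympl}
The map $\chi$ is a local symplectomorphism.
\end{lem}

\begin{pf}
If $\rho'_j\to\rho'$ in $U'$, the points $\chi(\rho_j')$ are bounded, and each of their limit points is a partner of $\rho'$. So $\chi$ is continuous. By Lemma~\ref{lem:embed}(b), some $2d$ of the $p_k$ form coordinates near $\chi(\rho')$. Since $p_k\circ\chi=p_k'$, the map $\chi$ is smooth.

The identities $\{p_j,p_k\}\circ\chi=\{p_j',p_k'\}$ for these coordinates say that $d\chi$ carries one Poisson tensor to the other. Both tensors are nondegenerate and the dimensions agree. Hence $d\chi$ is invertible and symplectic.
\end{pf}

A symplectic map need not respect base points. The parallelogram law forces this one to do so.

\begin{lem}\label{lem:fiber}
The base point of $\chi(x',\xi')$ depends only on $x'$. The resulting map $\Psi:M_0'\to M_0$ is a surjective local isometry with $d\Psi(Y')=Y\circ\Psi$.
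\end{lem}

\begin{pf}
Let $\xi',\eta'\in U'$ lie over $x'$, with partners $(x,\xi)$ and $(z,\eta)$. For small $\varepsilon>0$, the covectors $\xi'\pm\varepsilon\eta'$ lie in $U'$. Let $(x_\pm,\xi_\pm)$ be their partners. Each $p_k'$ is a quadratic form on $T^*_{x'}M'$, so
\[
p_k(x_+,\xi_+)+p_k(x_-,\xi_-)-2p_k(x,\xi)-2\varepsilon^2p_k(z,\eta)=0\qquad(k\ge0).
\]
Group the four tensors $\xi_+\otimes\xi_+$, $\xi_-\otimes\xi_-$, $-2\xi\otimes\xi$ and $-2\varepsilon^2\eta\otimes\eta$ by base point. All the base points lie in $M_0$. By Assumption~\ref{ass:stir}(i), the sum of each group is scalar. In particular, no group has just one member.

Suppose $z\ne x$. Then there are two groups of two, and the group at $z$ gives
\[
\xi_\pm\otimes\xi_\pm-2\varepsilon^2\eta\otimes\eta=\alpha g
\]
for one of the signs and some real $\alpha$. Evaluating on a nonzero vector annihilated by $\xi_\pm$ gives $\alpha\le0$. Taking the trace gives $\alpha d=|\xi'\pm\varepsilon\eta'|^2-2\varepsilon^2|\eta'|^2$, which is positive for small $\varepsilon$. This contradiction shows that $z=x$.

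Thus $\Psi$ is well defined, smooth and onto. A symplectic map that commutes with dilations preserves the canonical one-form $\xi\,dx$. Hence $\chi(x',\xi')=(\Psi(x'),\xi)$ implies $\xi'=\xi\circ d\Psi$. As $\xi'$ ranges over an open set, $d\Psi$ is invertible. The identities $p_0\circ\chi=p_0'$ and $\ell\circ\chi=\ell'$ now say that $d\Psi$ is an isometry taking $Y'$ to $Y$.
\end{pf}

\begin{lem}\label{lem:global}
The map $\Psi$ extends to an isometry of $M'$ onto $M$, and $\Psi_*Y'=Y$.
\end{lem}

\begin{pf}
Since $|Y'|=|Y|\circ\Psi$, the map $\Psi:M_0'\to M_0$ is proper. The set $M_0$ is connected, being the complement of a finite set in dimension at least two. So $\Psi$ is a covering with a finite number $\nu\ge1$ of sheets. Now
\[
\nu\vol(M)=\vol(M_0')\le\vol(M')=\vol(M).
\]
Hence $\nu=1$ and $M_0'$ is dense in $M'$.

Removing finitely many points does not change distances when $d\ge2$. Therefore $\Psi^{-1}:M_0\to M'$ is $1$-Lipschitz and extends continuously to $M$. The image of the extension is compact and dense, so it is all of $M'$. It follows that $M'\setminus M_0'$ is finite, and then $\Psi$ is $1$-Lipschitz too. Thus $\Psi$ extends to a distance-preserving bijection, which is a smooth isometry by the Myers--Steenrod theorem \cite{MSt}. The identity $\Psi_*Y'=Y$ extends by continuity.
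\end{pf}

\subsection{Reconstructing $V$}

Identify $M'$ with $M$ through $\Psi$. Then $A'=A$ and $H'=H+v$, where $v=V'-V$. The next lemma completes the proof of Theorem~\ref{thm:rigid}.

\begin{lem}\label{lem:V}
The function $v$ vanishes identically.
\end{lem}

\begin{pf}
\emph{Step 1: an integral identity.} Put $v_k=Y^kv$, so that $D_k'=D_k+v_k$. Let $D=D_{k_1}\cdots D_{k_r}$ with $r\ge1$, and let $F=z_{k_1}\cdots z_{k_r}$. Then $D'-D$ has order at most $2r-2$, with symbol $\sum_kv_k\,\partial_kF(p_0,p_1,\dots)$. By (\ref{eq:trace}),
\[
\Tr\bigl((D'-D)e^{-tH'}\bigr)+\Tr\bigl(D(e^{-tH'}-e^{-tH})\bigr)=0 .
\]
Multiply by $t^{r-1+d/2}$ and let $t\to0$. Lemma~\ref{lem:heat}, (\ref{eq:polar}) and $\gamma_{2r}=(r-1+d/2)\gamma_{2r-2}$ give
\[
\int_{S^*M}\Bigl[\sum_{k\ge0}v_k\,\partial_kF-\Bigl(r-1+\frac d2\Bigr)vF\Bigr]=0 .
\]
By linearity, this holds for every homogeneous polynomial $F$ of degree $r$.

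Take $F=z_0^rf(z_1/z_0,\dots,z_K/z_0)$, where $f$ is a polynomial of degree at most $r$. Write $P_K=(p_1,\dots,p_K):S^*M\to\R^K$. Since $p_0=1$ on $S^*M$, we obtain
\begin{align}\label{eq:identity}
\int_{S^*M}\Bigl[\sum_{k=1}^K(v_k-vp_k)\,\partial_kf(P_K)+\Bigl(1-\frac d2\Bigr)v\,f(P_K)\Bigr]=0 .
\end{align}
Polynomials are $C^1$-dense on compact sets, so (\ref{eq:identity}) holds for all $f\in C^\infty(\R^K)$.

\emph{Step 2: a pointwise identity.} Fix $\rho=(x,\xi)\in S^*M$ with $x\in M_0$. By Lemma~\ref{lem:embed}(b), there are $K_0$ and an open neighborhood $O$ of $\rho$ on which $P_K$ is an embedding for all $K\ge K_0$. Note that $P_K(-O)=P_K(O)$. By Lemma~\ref{lem:embed}(a) and compactness, for each large $K$ there is a ball $B$ around $P_K(\rho)$ with $P_K^{-1}(B)\subset O\cup(-O)$.

Let $f_0\in C^\infty(B)$ vanish on $P_K(O)\cap B$, and let $\beta\in C_c^\infty(B)$. Put $f=\beta f_0$ in (\ref{eq:identity}). The integrand is even in $\xi$, so
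\[
\int_O\beta(P_K)\sum_{k=1}^K(v_k-vp_k)\,\partial_kf_0(P_K)=0 .
\]
As $\beta$ is arbitrary, the sum vanishes at $\rho$. This holds for every such $f_0$ and every smaller ball. Hence the vector $(v_k-vp_k)_{1\le k\le K}$, evaluated at $\rho$, is tangent to $P_K(O)$. It equals $dP_K(Z)$ for some $Z\in T_\rho S^*M$.

The first $K_0$ components determine $Z$, so $Z$ does not depend on $K$. Thus $v_k-vp_k=dp_k(Z)$ at $\rho$ for all $k\ge1$, and trivially for $k=0$. By (\ref{eq:dp}), we also have $vp_k=dp_k(0,v\xi/2)$. Adding the two gives a pair $(b,\zeta)$, depending on $\xi$, such that
\begin{align}\label{eq:pointwise}
v_k(x)=(\nabla_bg_k)(\xi,\xi)+2g_k(\xi,\zeta)\qquad(k\ge0).
\end{align}

\emph{Step 3: varying the covector.} The left side of (\ref{eq:pointwise}) does not depend on $\xi$. Let $\tilde\xi$ be a unit covector at $x$ that is neither parallel nor orthogonal to $\xi$, with pair $(\tilde b,\tilde\zeta)$. Subtract the two versions of (\ref{eq:pointwise}). By Assumption~\ref{ass:stir}(ii),
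\[
b\otimes\xi\otimes\xi-\tilde b\otimes\tilde\xi\otimes\tilde\xi\in T_xM\otimes g .
\]
The tensors $\xi\otimes\xi$, $\tilde\xi\otimes\tilde\xi$ and $g$ are linearly independent, so $b=\tilde b=0$.

Part (i) and the equation for $k=0$ then show that the quadratic forms $\xi(\cdot)\zeta(\cdot)$ and $\tilde\xi(\cdot)\tilde\zeta(\cdot)$ on $T_xM$ are equal. So the first form vanishes on $\ker\tilde\xi$ for every admissible $\tilde\xi$. These kernels fill a dense subset of $T_xM$, and hence $\zeta=0$. Now (\ref{eq:pointwise}) with $k=0$ gives $v(x)=0$. Since $M_0$ is dense, $v=0$.
\end{pf}

\section{Results}\label{sec:results}

\subsection{Identification of the medium}

\begin{thm}\label{thm:main}
Consider a model (\ref{eq:model}) that satisfies Assumptions~\ref{ass:season}, \ref{ass:obs} and~\ref{ass:stir}, with $Y(o)\ne0$. Consider any second model (\ref{eq:model}) with the same period that satisfies Assumption~\ref{ass:obs}. If the two records have the same covariance, then there is an isometry $\Psi:(M',g')\to(M,g)$ such that
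\[
\Psi_*X'=X,\qquad c'=c\circ\Psi,\qquad\sigma'=\sigma\circ\Psi,\qquad\Psi(o')=o .
\]
\end{thm}

\begin{pf}
Theorems~\ref{thm:unitary} and~\ref{thm:rigid} give $W$, $\kappa$ and an isometry $\Psi$ that identifies $L'$ with $L$. We first locate the sensor. Let $(\phi_j)$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$. Then
\[
(De^{-tH})(o,o)=\sum_je^{-t\lambda_j}(D\phi_j)(o)\,\overline{\phi_j(o)} .
\]
Using the eigenbasis $(W\phi_j)$ of $H'$, we get $(D'e^{-tH'})(o',o')=|\kappa|^2(De^{-tH})(o,o)$ for every polynomial $D$ in $H,A$. Repeat the proof of Lemma~\ref{lem:partner} with (\ref{eq:heat1}) at these two points. It shows that every unit covector at $o$ has a partner at $o'$. Since $Y(o)\ne0$, we can choose such a covector in $U$. Hence $\Psi(o')=o$.

Now identify $M'$ with $M$. Taking the divergence of $X-2\nabla\log\sigma=X'-2\nabla\log\sigma'$ shows that $\log(\sigma/\sigma')$ is harmonic, and hence constant. It vanishes at $o$. So $\sigma'=\sigma$ and $X'=X$, and then $V'=V$ gives $c'=c$.
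\end{pf}

The hypotheses on the medium fail only in exceptional cases. Below, \emph{residual} means containing a countable intersection of dense open sets in the $C^\infty$ topology. The proof is in Appendix~\ref{app:generic}.

\begin{thm}\label{thm:generic}
Fix any closed connected $(M,g)$ of dimension at least two and any smooth $\sigma>0$.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:stir} holds for a residual set of divergence-free currents $X$.
\item[(b)] For every $X$, there is a residual set of dampings $c>0$ for which Assumption~\ref{ass:obs} holds at almost every $o\in M$.
\end{enumerate}
\end{thm}

Under (a), the condition $Y(o)\ne0$ removes only finitely many further points. The metric need not be generic, so round spheres and flat tori are covered.

\begin{rem}
Suppose $n$ is Gaussian, independent of $w$, and has a spectral density. For real test functions $\varphi,\psi$, the sequence $\bigl(y(\varphi(\cdot-jT)),y(\psi(\cdot-jT))\bigr)_{j\in\Z}$ is stationary and Gaussian. Its correlations tend to zero, because translates of an $L^2$ function tend weakly to zero. It is therefore ergodic. Applying the ergodic theorem to a countable dense set of test functions shows that one infinite record determines the covariance almost surely.
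\end{rem}

\subsection{Both seasons and stirring are needed}

\begin{exmp}[No seasons]
Take any two media, with $a=a'=1$ and $n=n'=0$. Put $\hat h(\omega)=\|G'_{i\omega}\|$ and $\hat h'(\omega)=\|G_{i\omega}\|$. Both records are stationary, with spectral density $\|G_{i\omega}\|^2\|G'_{i\omega}\|^2$. So under stationary inputs of unknown color, any two media can produce the same covariance.
\end{exmp}

\begin{exmp}[No current]
Take a smooth potential $c_1$ on $\R/\Z$ with all spectral gaps open \cite{Sim}. Translate it so that no periodic or antiperiodic eigenfunction vanishes at $0$. Each Dirichlet eigenvalue then lies strictly inside its gap. The smooth potentials with the same discriminant $\mathcal D$ are parametrized by their Dirichlet eigenvalues, with one sign for each eigenvalue interior to its gap \cite{MT}. The reflection $x\mapsto-x$ reverses all the signs. Reverse exactly one sign to obtain $c_1'$, so that $c_1'(x)$ is neither $c_1(x)$ nor $c_1(-x)$. Add a constant to make both potentials positive.

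The periodic Green function at $(0,0)$ is $S(\lambda)/(\mathcal D(\lambda)-2)$, where the characteristic function $S$ is determined by the Dirichlet spectrum. So the two potentials have the same simple periodic eigenvalues, and their normalized eigenfunctions have the same nonzero squares at $0$.

On the flat torus $\R/\Z\times\R/\alpha^{-1}\Z$, take $X=0$, $\sigma=1$, $o=0$ and
\[
c=c_1(x_1)+\alpha^2c_1(\alpha x_2),\qquad c'=c_1'(x_1)+\alpha^2c_1(\alpha x_2).
\]
For all but countably many $\alpha>1$, the spectrum is simple. Both media then satisfy Assumption~\ref{ass:obs}, and they share the Gram kernel $\sum_j\phi_j(o)^2/((s+\lambda_j)(t+\lambda_j))$. They therefore have the same covariance for every common choice of inputs. The isometries fixing $o$ are $(x_1,x_2)\mapsto(\pm x_1,\pm x_2)$, and none of them takes $c$ to $c'$. Hence the hypotheses on the drift cannot be dropped from Theorem~\ref{thm:rigid} or Theorem~\ref{thm:main}.
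\end{exmp}

\section{Conclusions}\label{sec:concl}

Under seasonal forcing of the form (\ref{eq:model}) with enough harmonics, the covariance at one point determines a generic advection--diffusion medium on a closed manifold, among all observable media. The seasons reveal the inner product on the latent state space. The stirring then allows the points of the manifold to be recovered from that space.

The result is a uniqueness theorem. It relies on analytic continuation and high-frequency limits, and it gives no stability estimate or sample complexity. Coastlines, time-dependent currents and seasonal profiles that vary from place to place are not treated.

\appendix

\section{Proof of Lemma~\ref{lem:heat}}\label{app:heat}

Near the diagonal, the heat kernel of $H$ has the expansion
\[
e^{-tH}(x,z)\sim(4\pi t)^{-d/2}e^{-\mathrm{dist}(x,z)^2/4t}\sum_{j\ge0}t^ju_j(x,z).
\]
If enough terms are kept, the remainder is smaller than any given power of $t$ in any given $C^m$ norm \cite[Ch.~2]{BGV}. The $u_j$ are smooth, $u_0$ depends only on $g$, $u_0(z,z)=1$, and $u_1(z,z)=\frac16\mathrm{Scal}(z)-V(z)$.

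In normal coordinates centered at $z$, the Gaussian factor is $(2\pi)^{-d}\int e^{ix\cdot\xi-t|\xi|^2}d\xi$. For a smooth function $u$, the value of $D(ue^{ix\cdot\xi})$ at $x=0$ is $u(0)\sym_mD(z,\xi)$ plus a polynomial in $\xi$ of degree less than $m$. Rescaling $\xi$ shows that the $j$th term contributes
\[
t^{j-(m+d)/2}\bigl(u_j(z,z)I_D(z)+O(t^{1/2})\bigr)
\]
to $(De^{-tH})(z,z)$, uniformly in $z$. The term $j=0$ gives (\ref{eq:heat1}). When $V$ is replaced by $V+v$, that term is unchanged and $u_1(z,z)$ decreases by $v(z)$. This gives (\ref{eq:heat2}).

\section{Exceptional cases: proof of Theorem~\ref{thm:generic}}\label{app:generic}

\subsection{Stirring}

\emph{Local perturbations.} Around a given point $x_1$, choose coordinates in which $x_1=0$, $g(0)$ is the identity matrix and the volume density is $dx$. Let $\zeta\ne0$ and $b\perp\zeta$ be constant vectors, and let $m\ge0$. Let $\psi$ have small support and equal $(\zeta\cdot x)^{m+1}/((m+1)|\zeta|^2)$ near $0$. The field
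\[
Z_m=(\partial_\zeta\psi)\,b-(\partial_b\psi)\,\zeta
\]
is divergence-free and equals $(\zeta\cdot x)^mb$ near $0$. Finitely many fields of type $Z_0$ span every tangent space. By transversality, $Y$ has only nondegenerate zeros, and hence finitely many, for an open dense set of $X$.

The derivative of $g_k$ in the direction $Z_m$ is $\delta g_k=\sum_{j<k}\Lie_Y^{k-1-j}\Lie_{Z_m}g_j$. For $1\le k\le m$, only the term $j=0$ contributes at lowest order, and
\begin{align}\label{eq:variation}
\delta g_k=-\frac{m!}{(m-k)!}\,(\zeta\cdot Y(0))^{k-1}(\zeta\cdot x)^{m-k}\,(b\otimes\zeta+\zeta\otimes b)+O(|x|^{m-k+1}).
\end{align}

\emph{The relations are independent.} A \emph{configuration} is one of the following:
\begin{itemize}
\item a tuple $(x_1,\dots,x_r,S_1,\dots,S_r)$ as in Assumption~\ref{ass:stir}(i), with $S_1$ not scalar;
\item a tuple $(x_1,S,R)$ as in Assumption~\ref{ass:stir}(ii), with $R\notin T_{x_1}M\otimes g$.
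\end{itemize}
Here $x_1$ ranges over all of $M$. The configurations form finitely many finite-dimensional manifolds. Let $\mathcal C$ be one of them, and let $E_k(X,\tau)$ be the left side of the $k$th relation at $\tau\in\mathcal C$. We claim that if $Y(x_1)\ne0$, then the derivative of $(E_1,\dots,E_K)$ with respect to $X$ maps onto $\R^K$, for every $K$.

In case (i), choose $\zeta$ with $\zeta\cdot Y(0)\ne0$ that is not an eigenvector of $S_1$. Then choose $b\perp\zeta$ with $S_1(b,\zeta)\ne0$, and take $Z_m$ supported away from $x_2,\dots,x_r$. By (\ref{eq:variation}), $Z_m$ changes $E_m$ to first order and does not change $E_k$ for $k<m$. The derivative along $Z_1,\dots,Z_K$ is therefore triangular and invertible.

In case (ii), write $R(\zeta;b,e)$ for $R$ evaluated with $\zeta$ in the derivative slot. We need $\zeta$ and $b\perp\zeta$ with $\zeta\cdot Y(0)\ne0$ and $R(\zeta;b,\zeta)\ne0$. Suppose there are none. By continuity, the quadratic vector polynomial $R(\zeta;\cdot,\zeta)$ is parallel to $\zeta$ for all $\zeta$. It therefore equals $(u\cdot\zeta)\zeta$ for some vector $u$. The tensor $R-u\otimes g$ is then skew in its first and third slots and symmetric in its last two. Such a tensor is zero, which contradicts $R\notin T_{x_1}M\otimes g$. With $\zeta$ and $b$ so chosen, (\ref{eq:variation}) shows that $Z_{m+1}$ changes $E_m$ to first order and does not change $E_k$ for $k<m$. This proves the claim.

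\emph{Dimension count.} Fix a compact set $\mathcal K\subset\mathcal C$ and $\delta>0$. Let $\mathcal B$ be the set of $X$ for which some $\tau\in\mathcal K$ satisfies $|Y(x_1)|\ge\delta$ and $E_k(X,\tau)=0$ for all $k$. The set $\mathcal B$ is closed. Countably many such sets contain every $X$ that violates (i) or (ii). It remains to show that $\mathcal B$ has empty interior.

Fix $X_0$, with drift $Y_0$, and fix $K>\dim\mathcal C$. The set $\mathcal K_0=\{\tau\in\mathcal K:|Y_0(x_1)|\ge\delta/2\}$ is compact. By the claim, there is a finite-dimensional space $\mathcal F$ of divergence-free fields such that $(E_1,\dots,E_K)$ is a submersion on a neighborhood of $\{X_0\}\times\mathcal K_0$ in $(X_0+\mathcal F)\times\mathcal C$. Its zero set there is a manifold of dimension less than $\dim\mathcal F$, so its projection to $X_0+\mathcal F$ has measure zero. This projection contains every point of $\mathcal B\cap(X_0+\mathcal F)$ near $X_0$. Hence $X_0$ is not an interior point of $\mathcal B$, and (a) follows.

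\subsection{Observability}

By Aronszajn's theorem \cite{Aro}, an eigenfunction of $L$ or $L^*$ vanishes to finite order at each point. Its zero set is thus contained in countably many hypersurfaces and has measure zero. It therefore suffices to show that all eigenspaces of $L$ are one-dimensional for a residual set of $c$.

Let $\mathcal E_j$ be the set of $c$ for which $\dim\ker(L-\lambda)\ge2$ for some $|\lambda|\le j$. It is closed by elliptic estimates. Suppose it contains a nonempty open set. We shrink this open set three times, using the perturbation theory of isolated eigenvalues \cite{Kato}.

First, we arrange that a fixed circle $|\lambda|=R$, with $R>j$, carries no eigenvalue, and that the total multiplicity inside it is constant. Second, the number of distinct eigenvalues inside is bounded and lower semicontinuous, so we may take it constant. These eigenvalues and their Riesz projections are then continuous in $c$ and differentiable along lines. Third, the dimensions of the eigenspaces are upper semicontinuous, so we may take them constant too. One of these eigenspaces, with eigenvalue $\lambda$, has dimension at least two.

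Let $u\ne0$ belong to it. Along a line $c+\varepsilon\beta$, the constancy of the dimension lets us extend $u$ to a differentiable family of eigenfunctions. Differentiating at $\varepsilon=0$ gives
\[
(L-\lambda)\dot u+(\beta-\dot\lambda)u=0 .
\]
The coefficients are real, so $L^*$ is also the transpose of $L$, and $\ker(L^*-\lambda)$ has dimension at least two. This kernel contains some $z\ne0$ with $\int uz=0$. Multiplying the last display by $z$ and integrating gives $\int\beta uz=0$ for every real $\beta$. So $uz=0$ identically. This is impossible, since both zero sets have measure zero. Hence each $\mathcal E_j$ is nowhere dense, and (b) follows.

\end{document}
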